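# RANK DECOMPOSITION AND SYMMETRY OF TENSORS INVARIANT UNDER A TRANSITIVE GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang, and Qi proved that every rank decomposition of a symmetric tensor is symmetric when the rank is less than the order $m$. We study how far the symmetry hypothesis can be weakened. For decompositions in which no two terms have parallel factors in the same mode, invariance under any primitive permutation group suffices, and the bound $m$ is sharp for every such group. With no assumption on the decomposition, we determine the least rank of a nonsymmetric complex tensor that the cyclic shift fixes up to a scalar. It is the least prime factor of $m$ if $m$ is composite, and $(m+3)/2$ if $m$ is an odd prime.

**Key words.** tensor, rank, rank decomposition, Comon's Conjecture, primitive group, cyclic shift

**AMS subject classifications.** 15A69, 15A72, 20B15

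## 1. Introduction

The symmetric group acts on tensors of order $m$ by permuting their modes, and the tensors it fixes are the symmetric ones. Many tensors are fixed only by a smaller group. For example, the matrix multiplication tensor is fixed by the cyclic shift of its modes, and a translation invariant quantum state on a ring is fixed by the cyclic shift up to a scalar.

A basic question is whether shortest decompositions into rank-1 terms inherit the symmetry of a tensor. Comon's Conjecture [3] asserted that the rank of a symmetric tensor equals its symmetric rank. It is now known to fail; see [7, 12] and the history given there. It does hold in some ranges, including the following two: (1) the rank exceeds the rank of the mode-1 unfolding by at most one [5]; (2) the rank is at most the order [13]. The main step for (2) is the following result.

**Theorem (Zhang, Huang, and Qi [13]).** *If a symmetric tensor of order $m\ge3$ has rank less than $m$, then all terms of all its rank decompositions are symmetric.*

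Ballard, Ikenmeyer, Landsberg, and Ryder [1, Question 4.3] asked when a tensor invariant under a subgroup has an invariant rank decomposition. The proof in [13] does not extend to subgroups, because it uses the fact that every contraction of a symmetric tensor is symmetric. The general tools we know for subgroups are uniqueness theorems [8, 11]. For instance, if a decomposition has Kruskal rank at least 2 in every mode and has at most $(m+1)/2$ terms, then it is unique, and hence invariant. Beyond this length, uniqueness fails even for symmetric tensors.

This paper determines, in several settings, how much symmetry the theorem above requires. Section 2 collects notation and two known results. In section 3, we consider decompositions with Kruskal rank at least 2 in every mode. For these, the theorem holds in the whole range below $m$ for every primitive group. Thus one $m$-cycle can replace all $m!$ permutations when $m$ is prime. Examples show that neither the bound nor primitivity can be dropped. In section 4, we make no assumption on Kruskal ranks. We prove a lower bound on the rank for every transitive group, and use it to find the least rank of a nonsymmetric eigenvector of the cyclic shift in every order. The case that remains open is stated in Remark 4.6.

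## 2. Preliminaries

Throughout, $m,n\ge2$ and $[m]=\{1,\dots,m\}$. We work in $(\mathbb C^n)^{\otimes m}$. A real decomposition is also a complex one, so Theorem 3.4 and all our lower bounds hold over $\mathbb R$ as well. We write $u\sim v$ if $u$ and $v$ are nonzero and parallel.

A rank-1 tensor is a nonzero product $x=x^{(1)}\otimes\cdots\otimes x^{(m)}$. For $S\subset[m]$, put $x^S=\bigotimes_{j\in S}x^{(j)}$, and let $S^c$ be the complement of $S$. A decomposition of $\mathcal A$ is a finite family of rank-1 tensors with sum $\mathcal A$. Its least possible length is the rank $r(\mathcal A)$, and a decomposition of that length is a rank decomposition. The symmetric rank is denoted by $r_S(\mathcal A)$.

A family $X$ of rank-1 tensors is **separated** if $x^{(j)}\not\sim y^{(j)}$ for every mode $j$ and any two of its members $x,y$. For $|X|\ge2$, this says that all Kruskal ranks are at least 2.

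A permutation $g$ of $[m]$ acts by moving the factor in mode $j$ to mode $g(j)$. For a permutation group $G$, a tensor $\mathcal A$ is **invariant** if $g\mathcal A=\mathcal A$ for all $g\in G$, and **semi-invariant** if $g\mathcal A\sim\mathcal A$ for all $g\in G$. A rank-1 tensor that is semi-invariant under a transitive group is symmetric.

A transitive group $G$ is **primitive** if it preserves no nontrivial partition of $[m]$. In that case each point stabilizer $G_j$ is a maximal subgroup, and the orbit of any pair $\{j,l\}$ is the edge set of a connected graph on $[m]$; see [4]. This graph is regular, so it has at least $m$ edges if $m\ge3$.

A finite family of nonzero vectors is **connected** if it has no partition into two nonempty parts whose spans meet only in 0. Every family splits into connected components whose spans form a direct sum. If the family sums to zero, so does each component. A minimal linearly dependent family is connected.

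**Lemma 2.1** (Lovitz and Petrov [8, Theorem 4 and Proposition 5]). *Let $\Omega$ be a connected family of at least two rank-1 tensors, and let $d_j$ be the dimension of the span of its factors in mode $j$. Then $(z^S)_{z\in\Omega}$ is connected for every nonempty $S$, and*
$$\dim\operatorname{Span}\Omega\ge1+\sum_j(d_j-1).$$

Such a family is linearly dependent. Hence
$$\#\{j: d_j\ge2\}\le|\Omega|-2. \tag{2.1}$$

**Lemma 2.2** (Olson [10]). *Let $P,B$ be nonempty subsets of a finite group. There are a nonempty set $E\subset PB$ and a subgroup $H$ such that $|E|\ge|P|+|B|-|H|$ and either $HE=E$ or $EH=E$.*

Given injective linear maps $A_j:\mathbb C^2\to\mathbb C^n$ for $j\in S$, we call $\{\bigotimes_{j\in S}A_jv: v\in\mathbb C^2\}$ a **normal curve** in the modes $S$. If $|S|=2$, we call it a **conic**. A rank-1 tensor $x$ lies on the curve if $x^S$ belongs to it; otherwise the curve misses $x$. We use three elementary facts, in which points are taken up to scalars.

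- A point of a normal curve is determined by any one of its factors.
- Two normal curves in the same modes with three common points coincide, since a projective map between lines is determined by three points.
- A rank-1 tensor in the span of a conic lies on the conic, since this span corresponds to the symmetric $2\times2$ matrices.

Finally, let $R(t)=\sum_{i=0}^m\mathcal E_it^i$ be a polynomial with tensor coefficients. For $1\le d\le m/2$,
$$\mathcal E_d=\frac1{m-d+1}\sum_{\theta^{m-d+1}=1}\theta^{-d}R(\theta), \tag{2.2}$$
because $d$ is the only integer in $[0,m]$ congruent to $d$ modulo $m-d+1$.

## 3. Separated decompositions and primitive groups

In this section we compare a separated decomposition with its images under a group. We first show that two short separated decompositions of one tensor can differ only along a conic.

Let $X\ne X'$ be separated sets of order $q\ge2$ with the same sum. One of them may be empty. In the family consisting of $X$ and $-X'$, replace each parallel pair by its sum and discard zeros. Call the result $\Omega=\Omega(X,X')$. It is nonempty and sums to zero. No two of its members are parallel, and no three have parallel factors in the same mode.

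**Lemma 3.1.** *Every connected component of $\Omega$ has at least $q+2$ members.*

*Proof.* A component sums to zero, so it has at least three members. Its factors therefore span at least two dimensions in every mode. Now apply (2.1). □

Suppose that $\Omega$ is connected, and put $h(S)=\dim\operatorname{Span}\{z^S:z\in\Omega\}$. For a nonempty set $S$ and $j\notin S$, we have
$$h(S\cup\{j\})\ge h(S)+d_j-1\ge h(S)+1,\qquad h(S)+h(S^c)\le|\Omega|. \tag{3.1}$$
The first inequality is Lemma 2.1 for the tensors $z^S\otimes z^{(j)}$. The last is Sylvester's rank inequality for $\sum_z z^S\otimes z^{S^c}=0$.

The next lemma treats the slowest possible growth of $h$. It is in the spirit of the theorem of Mirandola and Zémor [9] that MDS codes with the smallest possible product are Reed–Solomon codes. Here no MDS property is assumed.

**Lemma 3.2.** *Let $\Omega$ be connected, and let $S$ be nonempty with $h(S)<|\Omega|/2$. If $j,l\notin S$ are distinct and*
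$$h(S\cup\{j\})=h(S\cup\{l\})=h(S)+1,$$
*then $\Omega$ lies on a conic in the modes $\{j,l\}$.*

*Proof.* Let $U$ be the space of functions $z\mapsto\phi(z^S)$ on $\Omega$, where $\phi$ is a linear form. We identify $U$ with the dual of $\operatorname{Span}\{z^S\}$. By connectedness, $U$ is not the direct sum of two nonzero subspaces with disjoint supports.

By (3.1), $d_j=d_l=2$. Choose affine coordinates on the two corresponding projective lines so that all factors of $\Omega$ are finite points. Let $\xi(z)$ and $\eta(z)$ be the coordinates of $z^{(j)}$ and $z^{(l)}$. Each level set of $\xi$ or $\eta$ has at most two members. Up to a nowhere zero factor, $U+\xi U$ is the function space attached to $S\cup\{j\}$. Thus $\dim(U+\xi U)=\dim U+1$, and the same holds for $\eta$.

Every $w\in U$ satisfies $\sum_z w(z)z^{S^c}=0$. Hence the support of $w$ cannot be a single point. If it consists of two points, these have parallel factors in all modes outside $S$. We call such a support a *special pair*. A special pair is a level set of both $\xi$ and $\eta$, and it supports only one function in $U$ up to a scalar. Let $U_*$ be the span of these functions.

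A subspace stable under multiplication by $\xi$ is spanned by functions supported on level sets of $\xi$. So $U_*$ is the largest $\xi$-stable subspace of $U$, and also the largest $\eta$-stable one. Put $\delta=\dim U-\dim U_*\ge1$, and let $L\subset\operatorname{Span}\{z^S\}$ be the annihilator of $U_*$. Then $\dim L=\delta$.

There are $h(S)-\delta$ special pairs. Therefore more than $2\delta$ members of $\Omega$ lie in no special pair, and each of them has $z^S\in L$. No three of these vectors are parallel, so $\delta\ge2$.

Now let $U_i=\{u\in U:\xi u,\dots,\xi^iu\in U\}$, with $U_0=U$. Since $(U+\xi U)/U$ has dimension one, $U_{i+1}$ has codimension at most one in $U_i$. If they are equal, then $U_i$ is $\xi$-stable. Hence the chain decreases strictly until $U_\delta=U_*$. Take $u\in U_{\delta-1}\setminus U_\delta$. Then $\xi^iu\in U_{\delta-1-i}\setminus U_{\delta-i}$ for $0\le i<\delta$, so
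$$U=U_*\oplus\operatorname{Span}\{u,\xi u,\dots,\xi^{\delta-1}u\}. \tag{3.2}$$

To each level set $c$ of $\xi$ we attach a nonzero vector $v_c\in L$. If $c$ is not special, let $v_c=z^S$ for some $z\in c$. If $c=\{z,z'\}$ is the support of $w\in U$, let
$$v_c=w(z')z^S-w(z)z'^S.$$
If this vector were zero, every function in $U$ would restrict on $c$ to a multiple of $w$. Then $\mathbb Cw$ would split off from $U$, contrary to connectedness.

In the coordinates on $L$ given by (3.2),
$$v_c\sim(1,\xi(c),\dots,\xi(c)^{\delta-1}). \tag{3.3}$$
For a nonspecial $c$, this holds for any choice of $z\in c$. As $\delta\ge2$, two members outside the special pairs have the same value of $\xi$ exactly when their vectors $z^S$ are parallel. The same argument applies to $\eta$. Thus $\xi$ and $\eta$ have the same level sets, and (3.3) holds with $\eta$ in place of $\xi$ in another coordinate system on $L$.

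There are at least $\delta+2$ level sets. Otherwise, by interpolation, the space
$$U+\xi U=U_*+\operatorname{Span}\{u,\dots,\xi^\delta u\}$$
would be a direct sum of subspaces supported on the level sets. This would contradict the connectedness of $(z^{S\cup\{j\}})_{z\in\Omega}$.

Only one rational normal curve in $\mathbb P^{\delta-1}$ passes through $\delta+2$ points in general position [6, Theorem 1.18]; for $\delta=2$ this is trivial. So $\xi$ and $\eta$ come from two parametrizations of one curve. Hence $\eta$ is a fractional linear transform of $\xi$, which is the assertion. □

**Lemma 3.3.** *If $|\Omega|\le2q-2$, then $\Omega$ lies on a conic in some pair of modes.*

*Proof.* By Lemma 3.1, $\Omega$ is connected and $q\ge4$. Suppose that it lies on no conic. Starting from $S=\{1\}$ and $S'=\{2\}$, we enlarge these disjoint sets while keeping $h(S)\ge2|S|$ and $h(S')\ge2|S'|$.

Assume that at least two modes are unused. By (3.1), $h(S)+h(S')<|\Omega|$, so one of the two sets has $h<|\Omega|/2$. By Lemma 3.2, some unused mode raises its value of $h$ by at least two, and we add that mode to it.

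When one unused mode remains, (3.1) gives
$$|\Omega|\ge h(S)+h(S')+1\ge2q-1,$$
a contradiction. □

We can now prove the main result of this section.

**Theorem 3.4.** *Let $\mathcal A$ be a tensor of order $m$ that is invariant under a primitive group $G$. If $X$ is a separated decomposition of $\mathcal A$ with $r<m$ terms, then every term of $X$ is symmetric. In particular, $\mathcal A$ is symmetric.*

*Proof.* It suffices to show that $gX=X$ for all $g\in G$. Indeed, let $x\in X$ and $g\in G_1$. Then $x$ and $gx$ are terms of $X$ with parallel first factors, so $gx=x$. The stabilizer of $x$ thus contains the maximal subgroup $G_1$ and has index at most $r<m$. It must be $G$, so $x$ is symmetric.

Suppose then that $g_0X\ne X$ for some $g_0\in G$.

*Step 1. Most terms lie on a conic.* By Lemma 3.1,
$$m+2\le|\Omega(X,g_0X)|\le2|X\setminus g_0X|\le2m-2. \tag{3.4}$$
So $m\ge4$, and by Lemma 3.3 the terms of $X\setminus g_0X$ lie on a conic. Let $k$ be the least number of terms of $X$ missed by a conic, taken over all pairs of modes. Then
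$$k\le r-\frac{m+2}2\le\frac{m-4}2. \tag{3.5}$$
The same minimum $k$ is obtained for every $gX$.

*Step 2. The missed terms can be matched.* Let $Q$ be a conic, in a pair of modes $e$, that misses exactly $k$ terms of $X$. Choose a linear form $\beta$ on these two modes that vanishes on $Q$ and is nonzero on every term of $\bigcup_g gX$ missed by $Q$. Write $x\cdot\beta=\beta(x^e)x^{e^c}$. We claim that, for every $g\in G$,
$$\{x\cdot\beta: x\in X,\ Q\text{ misses }x\}=\{x\cdot\beta: x\in gX,\ Q\text{ misses }x\}. \tag{3.6}$$

Both sides are separated sets of order $m-2$, and both sum to the contraction of $\mathcal A$ with $\beta$. Suppose that they differ, and form $\Omega'$ from them as above. Lemma 3.1 gives $m\le|\Omega'|\le k+r$. Hence $k\ge1$, and $m\ge6$ by (3.5). It follows that
$$|\Omega'|\le\frac{m-4}2+m-1\le2(m-2)-2.$$
By Lemma 3.3, $\Omega'$ lies on a conic. At least $m-k$ members of $\Omega'$ come from distinct terms of $gX$. This conic therefore misses at most $r-(m-k)<k$ terms of $gX$, contrary to the choice of $k$. This proves (3.6).

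*Step 3. The missed terms form an invariant set.* Fix $Q$ as in Step 2, and let $\mathcal Q$ be its orbit under $G$. By (3.6), each conic in $\mathcal Q$ misses exactly $k$ terms of $X$, so Step 2 applies to each of them. For a rank-1 tensor $x$, let $E(x)$ be the set of pairs of modes in which some conic of $\mathcal Q$ misses $x$. Then $E(gx)=gE(x)$. Put
$$X_0=\{x\in X:E(x)\ne\emptyset\}.$$
We show that $gX_0=X_0$ for all $g$. We may assume $k\ge1$, so that $m\ge6$.

Let $x\in X_0$ and $e\in E(x)$. By (3.6), there is $x'\in gX_0$ with $e\in E(x')$ whose factors outside $e$ are parallel to those of $x$. Since $m>4$ and $gX$ is separated, $x'$ does not depend on $e$ or on the conic used. Since $X$ is separated, the map $x\mapsto x'$ is injective. It is therefore a bijection $X_0\to gX_0$ with $E(x)\subset E(x')$. Summing cardinalities gives $E(x)=E(x')$.

Let $I(x)$ be the intersection of the pairs in $E(x)$. We have shown that $G$ permutes the sets $I(x)$, $x\in X_0$, and there are fewer than $m$ of them. The orbit of a point or of a pair has at least $m$ members, so every $I(x)$ is empty. Hence $x\sim x'$. Finally, $x\cdot\beta=x'\cdot\beta\ne0$ gives $x=x'$.

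*Step 4. The remaining terms.* Let $X_1=X\setminus X_0$. Its sum is invariant. It contains $X\setminus g_0X$, so $|X_1|\ge3$ by (3.4). Every term of every $gX_1$ lies on all conics in $\mathcal Q$.

The pairs of modes of these conics form a connected graph. In each mode $j$, all the conics involving $j$ use the same plane, namely the span of the factors of $X_1$ in that mode. Joining conics along a spanning tree gives a normal curve $C$ in all $m$ modes that contains every $gX_1$. The curves $C$ and $gC$ have three common points, so $gC=C$.

Thus $G$ acts on the projective line of points of $C$. The kernel of this action contains $G_1$, because a point of $C$ is determined by its first factor. If the kernel is $G$, then all terms of $X_1$ are symmetric, and $g_0X=X$, a contradiction.

Otherwise the kernel is $G_1$. Then $G_1$ is normal and hence trivial, so $G$ is cyclic of prime order $m$. A generator $g$ has two fixed points on $C$. They are symmetric, say $a^{\otimes m}$ and $b^{\otimes m}$. We can therefore parametrize $C$ by
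$$R(t)=\bigotimes_{j=1}^m(a+c_jtb)=\sum_{i=0}^m\mathcal E_it^i,\qquad c_j\ne0,$$
with $gR(t)=R(\zeta t)$ for a primitive $m$th root of unity $\zeta$. Thus $g\mathcal E_i=\zeta^i\mathcal E_i$, and the sum of $X_1$ is a linear combination of $a^{\otimes m}$ and $b^{\otimes m}$. We obtain two different separated sets with the same sum and at most $m+1$ members in total. This contradicts Lemma 3.1. □

**Corollary 3.5.** *Let $\mathcal A$ be invariant under a primitive group; for example, let $m$ be prime and let $\mathcal A$ be fixed by an $m$-cycle. If $r(\mathcal A)<m$ and some rank decomposition is separated, then $\mathcal A$ is symmetric and $r_S(\mathcal A)=r(\mathcal A)$.*

We close this section with two examples that mark the limits of Theorem 3.4. Here and in later examples, $a$ and $b$ are linearly independent.

**Example 3.6.** The bound $r<m$ cannot be improved for any group. Let $m\ge3$, choose distinct $c_1,\dots,c_m$ with sum zero, and put
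$$R(t)=\bigotimes_{j=1}^m\big((1+c_jt)a+tb\big).$$
The coefficient of $t$ is the symmetric tensor
$$b\otimes a\otimes\cdots\otimes a+\cdots+a\otimes\cdots\otimes a\otimes b,$$
which has rank $m$ [13, section 4]. Formula (2.2) with $d=1$ is a separated rank decomposition of it with no symmetric term.

**Example 3.7.** Without primitivity, there may be no invariant rank decomposition at all. Let $m$ be divisible by 4, and let $\mathcal A$ be the coefficient of $t^{m/2}$ in
$$R(t)=\bigotimes_{j=1}^m\big(a+(-1)^jtb\big).$$
The cyclic shift sends $R(t)$ to $R(-t)$, so it fixes $\mathcal A$. Changing the sign of $b$ in the odd modes makes $\mathcal A$ symmetric. The middle flattening is then represented by a nonsingular antidiagonal matrix of size $m/2+1$. Together with (2.2), this shows that $r(\mathcal A)=m/2+1<m$.

By the theorem of Zhang, Huang, and Qi, every rank decomposition of $\mathcal A$ lies on the normal curve parametrized by $R$. In particular, it is separated. The shift acts on this curve as an involution, and $m/2+1$ is odd. So an invariant rank decomposition would contain a multiple of $a^{\otimes m}$ or of $b^{\otimes m}$. Subtracting such a term changes only the first or last diagonal entry of the matrix above, which stays nonsingular. The rank does not drop, so no rank decomposition is invariant.

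## 4. Arbitrary decompositions and the cyclic shift

We now allow different terms to have parallel factors. The following example shows that the bound must then depend on the group.

**Example.** Let $H$ be an intransitive subgroup of a transitive group $G$, and let $D$ be an orbit of $H$. Let $x$ have the factor $b$ in the modes $D$ and the factor $a$ elsewhere. The sum of the $G$-orbit of $x$ is invariant. It has at most $[G:H]$ terms, and none of them is symmetric. For instance, the symmetric group on $\ell\ge5$ letters acts primitively on the $m=\binom\ell2$ pairs, and the stabilizer of a letter gives a nonsymmetric invariant tensor with only $\ell$ terms.

Accordingly, let $\kappa(G)$ be the least index of an intransitive subgroup of $G$. A point stabilizer shows that $\kappa(G)\le m$. For the group generated by an $m$-cycle, $\kappa(G)$ is the least prime factor of $m$. For a cyclic group of prime order, the next lemma is the Cauchy–Davenport inequality.

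**Lemma 4.1.** *Let $G$ be transitive, and let $S,D\subset[m]$ satisfy $1\le|S|\le|D|<m$. The proportion of $g\in G$ with $gS\subset D$ is at most $(|D|-|S|+1)/\kappa(G)$.*

*Proof.* Let $P$ be the set of these $g$, which we may assume nonempty, and let $B=\{g:g(1)\in S\}$. Then $PB\subset\{g:g(1)\in D\}$. Take $E$ and $H$ from Lemma 2.2. The set $E$ contains a left coset $cH'$ of a conjugate $H'$ of $H$. The $H'$-orbit of 1 lies in $c^{-1}D$, so $H'$ is intransitive. Therefore
$$\frac{|P|}{|G|}\le\frac{|E|-|B|+|H|}{|G|}\le\frac{|D|-|S|}m+\frac1{\kappa(G)}.$$
Since $\kappa(G)\le m$, the result follows. □

Fix a nonzero vector $a$, and let $\pi_S$ apply the quotient map $\mathbb C^n\to\mathbb C^n/\mathbb Ca$ in the modes $S$. The **degree** of $\mathcal A\ne0$ relative to $a$ is the largest $|S|$ with $\pi_S\mathcal A\ne0$. In a basis whose first vector is $a$, it is the largest number of indices different from 1 in a nonzero entry. It is zero only for multiples of $a^{\otimes m}$.

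**Theorem 4.2.** *Let $\mathcal A$ be semi-invariant under a transitive group $G$, with degree $d\ge1$ relative to $a$.*

(i) *A decomposition of $\mathcal A$ in which every term has a factor parallel to $a$ has at least $\kappa(G)$ terms.*

(ii) *In all cases, $r(\mathcal A)\ge\min\{\kappa(G),\,m-d+1\}$.*

*Proof.* If $d=m$, then (i) is vacuous and (ii) is trivial. Let $d<m$, and let $X$ be any decomposition of $\mathcal A$. For $x\in X$, put $D_x=\{j:x^{(j)}\not\sim a\}$.

Choose $S$ with $|S|=d$ and $\pi_S\mathcal A\ne0$. By semi-invariance, $\pi_{gS}\mathcal A\ne0$ for every $g\in G$. By the maximality of $d$,
$$\pi_{gS}\mathcal A=\mathcal B_g\otimes a^{\otimes(m-d)},$$
where $\mathcal B_g\neq0$ occupies the modes $gS$. Contract these modes with a linear form that takes the value 1 on $\mathcal B_g$. This expresses $a^{\otimes(m-d)}$ as a linear combination of the tensors $x^{(gS)^c}$ with $gS\subset D_x$.

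Let $C_g$ be a minimal subfamily of these terms that suffices for such an expression. Together with $a^{\otimes(m-d)}$, the corresponding tensors form a minimal dependent family. Applying (2.1) to it, we get
$$|D_x|-d+1\le|C_g|\qquad(x\in C_g). \tag{4.1}$$

If some $C_g$ contains a term with $D_x=[m]$, then $|X|\ge m-d+1$. This case does not occur under the hypothesis of (i). In the remaining case, (4.1) gives, for every $g$,
$$1=\sum_{x\in C_g}\frac1{|C_g|}\le\sum_{x\in X:\ gS\subset D_x\ne[m]}\frac1{|D_x|-d+1}.$$
Average over $g\in G$. By Lemma 4.1, each $x$ contributes at most $1/\kappa(G)$. Hence $|X|\ge\kappa(G)$. □

The example above shows that (i) is sharp for every transitive group.

From now on, $\sigma$ denotes the cyclic shift $j\mapsto j+1$ modulo $m$. For the symmetric Dicke tensors, the value in the next corollary was obtained in [2]. The corollary shows that no eigenvector of the same degree has smaller rank.

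**Corollary 4.3.** *Let $m$ be prime, $1\le d\le m/2$, and $\omega^m=1$. The least rank of a complex tensor $\mathcal A$ of degree $d$ with $\sigma\mathcal A=\omega\mathcal A$ is $m-d+1$.*

*Proof.* The lower bound is Theorem 4.2(ii). Choose an $m$th root of unity $\zeta$ with $\zeta^{-d}=\omega$, and let $R(t)=\bigotimes_j(a+\zeta^jtb)$. Then $\sigma R(t)=R(\zeta^{-1}t)$. The coefficient of $t^d$ therefore has degree $d$ and eigenvalue $\omega$. By (2.2), its rank is at most $m-d+1$. □

We next remove the assumption on the degree. The idea is to slide parts of a decomposition along the orbits of the shift until Theorem 4.2(i) applies.

**Theorem 4.4.** *Let $p$ be the least prime factor of $m$. If $\sigma\mathcal A\sim\mathcal A$ and $\mathcal A$ is not symmetric, then*
$$r(\mathcal A)\ge\min\Big\{p,\ \frac{m+2}2\Big\}.$$

*Proof.* Write $\sigma\mathcal A=\omega\mathcal A$ and put $\tau=\omega^{-1}\sigma$. We may assume that $\mathcal A$ has the least rank $r$ among the nonsymmetric tensors fixed by $\tau$. Suppose that $r<(m+2)/2$. We must show that $r\ge p$.

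A *string* is a sequence $x,\tau x,\dots,\tau^{h-1}x$ of rank-1 tensors, with $h\ge1$. Among all rank decompositions of $\mathcal A$ and all their partitions into strings, choose one with the fewest strings:
$$\mathcal A=\sum_{i=1}^s\sum_{v=0}^{h_i-1}\tau^vx_i,\qquad h_1+\cdots+h_s=r.$$
The equation $\tau\mathcal A=\mathcal A$ telescopes to
$$\sum_{i=1}^sx_i-\sum_{i=1}^s\tau^{h_i}x_i=0. \tag{4.2}$$

We claim that the $2s$ terms of (4.2) form a connected family. Otherwise a nonempty proper subfamily sums to zero, say
$$\sum_{i\in I}x_i=\sum_{i\in J}\tau^{h_i}x_i. \tag{4.3}$$
The left side is part of the chosen rank decomposition, and the right side is part of its image under $\tau$. Both sides are therefore rank decompositions, and $0<|I|=|J|<s$.

*Case 1. $I=J$.* The sum of the strings indexed by $I$ is fixed by $\tau$, and so is the sum of the other strings. Both sums have rank less than $r$, so both are symmetric. Then $\mathcal A$ is symmetric, a contradiction.

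*Case 2. $I\ne J$.* Let $u=\min\{h_i:i\in I\setminus J\}$. By (4.3), we may add
$$\sum_{v=0}^{u-1}\tau^v\Big(\sum_{i\in J}\tau^{h_i}x_i-\sum_{i\in I}x_i\Big)=0$$
to the decomposition. This advances the beginning of each string in $I$ by $u$ steps, and the end of each string in $J$ by $u$ steps. The new lengths are $h_i-u$ on $I\setminus J$, $h_i+u$ on $J\setminus I$, and $h_i$ elsewhere. They are nonnegative, their sum is $r$, and at least one is zero. We have found a rank decomposition with fewer strings, a contradiction.

This proves the claim. Since $2s-2\le2r-2<m$, (2.1) gives a mode in which the factors of all the $x_i$ are parallel to one vector $a$. Every term $\tau^vx_i$ then has a factor parallel to $a$. As $\mathcal A$ is not symmetric, its degree relative to $a$ is positive. Theorem 4.2(i) gives $r\ge p$. □

**Corollary 4.5.** *Let $m\ge3$ and $n\ge2$. The least rank of a nonsymmetric tensor $\mathcal A\in(\mathbb C^n)^{\otimes m}$ with $\sigma\mathcal A\sim\mathcal A$ is the least prime factor of $m$ if $m$ is composite, and $(m+3)/2$ if $m$ is prime. For composite $m$, the minimum is attained by a real tensor with $\sigma\mathcal A=\mathcal A$.*

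*Proof.* The lower bounds follow from Theorem 4.4. For prime $m$, use Corollary 4.3 with $d=(m-1)/2$ and $\omega\ne1$.

For composite $m$, take $a,b$ real. Let $x$ have the factor $b$ in the modes divisible by $p$ and the factor $a$ elsewhere. Then $x+\sigma x+\cdots+\sigma^{p-1}x$ is fixed by $\sigma$. It is not symmetric, because each of its terms has $m/p\ge2$ factors $b$, and none has them in adjacent modes. □

**Remark 4.6.** We expect that every rank decomposition of a tensor invariant under a transitive group $G$ is symmetric whenever the rank is less than $\kappa(G)$. We have not proved this in general. In particular, for prime $m$ and $\sigma\mathcal A=\mathcal A$, the range $(m+3)/2\le r(\mathcal A)<m$ is not settled. By Theorems 3.4 and 4.2, a nonsymmetric tensor in this range could have no separated rank decomposition, and no rank decomposition whose terms all contain a common factor.
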